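\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{obs}{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fsq}{f_{\mathrm{sq}}}
\newcommand{\fex}{f_{\exp}}

\title{Optimal rates of metastability for Xu's iteration with affine and averaged mappings: expander orders versus random orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rates of metastability for Xu's iteration for quadratic optimization use the mappings in cyclic order and depend on a modulus for Bauschke's condition. We determine the cost of dropping this condition when the order may be chosen freely. We treat harmonic step sizes and compositions of affine nonexpansive and averaged mappings that share a fixed point, and we require the metastable iterates to be approximate common fixed points. An explicit order built from expander graphs has a dimension-free rate which, for accuracy $1/k$ and counterfunction $f$, iterates $n\mapsto f(n^2)$ a total of $O(k^2)$ times. Up to the implied constant, no order does better. For almost every order, the optimal uniform rate iterates $n\mapsto f(2^n)$ instead, $\Theta(k^2)$ times. Thus the worst-case waiting time is doubly exponential for the best orders, and a tower of height $\Theta(k^2)$ for a typical order. The tower already occurs for orthogonal matrices.
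\end{abstract}

\section{Introduction}

Consider nonexpansive mappings $T_a$ on a real Hilbert space $H$, indexed by $\Sigma=\{0,\ldots,l-1\}$ with $l\ge2$, whose set $F$ of common fixed points is nonempty. Given $u\in H$ and a bounded self-adjoint operator $A\ge\gamma I$ with $\gamma>0$, the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}\ \varphi(x),\qquad \varphi(x):=\tfrac12\langle Ax,x\rangle-\langle x,u\rangle,
\]
has a unique solution $x^*$. We call a sequence $\omega=(\omega_n)_{n\ge1}$ in $\Sigma$ an \emph{order}. Xu's iteration along $\omega$ is
\begin{equation}\label{iter}
x_0\in H,\qquad x_n=(I-\alpha_nA)T_{\omega_n}x_{n-1}+\alpha_nu .
\end{equation}

\begin{teor}[Xu \cite{Xu03}]
Let $\omega_n=n\bmod l$, and let $(\alpha_n)\subset(0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+l}\to1$. If
\begin{equation}\label{Bau}
F=\Fix(T_{l-1}\cdots T_0)=\Fix(T_0T_{l-1}\cdots T_1)=\cdots=\Fix(T_{l-2}\cdots T_0T_{l-1}),
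\end{equation}
then $x_n\to x^*$ strongly.
\end{teor}

Condition \eqref{Bau} goes back to Bauschke \cite{Bau}. The quantitative content of such a theorem is a \emph{rate of metastability}: a bound, in terms of $k$ and $f:\N\to\N$, on an index $N$ such that the iterates with indices in $[N,f(N)]$ are within $1/(k+1)$ of each other. Firmino \cite{Fir} extracted such a rate from Xu's proof, using the method of Ferreira, Leu\c{s}tean and Pinto \cite{FLP}. His rate, like those of \cite{FLP} and of K\"ornlein \cite{Kor} for finite families, depends on a modulus $\tau$ that expresses a uniform version of \eqref{Bau}. This modulus describes how the mappings interact, and it can fail to exist even for two rotations of the plane.

We ask which rates are possible with no information on that interaction, if the order is fixed in advance but need not be cyclic. We answer this for harmonic step sizes and for a class of \emph{admissible} mappings. The class contains the affine nonexpansive mappings and the averaged mappings fixing a given point, and it is closed under composition. Admissibility is checked for each mapping separately and is measured by one constant. For arbitrary nonexpansive mappings no order works (Remark \ref{folding}).

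We also require the iterates in $[N,f(N)]$ to be moved at most $1/(k+1)$ by every $T_a$. For a fixed admissibility constant (at least $6$), the optimal bounds on $N$ are then as follows.
\begin{center}
\begin{tabular}{lll}
 & function iterated $\Theta(k^2)$ times & bound for $f(n)=n+1$\\ \hline
best orders & $n\mapsto f(n^2)$ & $\exp\exp\Theta(k^2)$\\
almost every order & $n\mapsto f(2^n)$ & tower of height $\Theta(k^2)$
\end{tabular}
\end{center}
The first line is attained by an explicit order depending only on $l$. The upper bounds hold for every $A$, with constants depending on $\|A\|/\gamma$. The lower bounds hold with $A=I$.

The gap between the two lines has a simple cause. In a random word of length $n$, every subword of length $C\log n$ determines its own position. Orthogonal matrices can exploit this to keep the iterates oscillating from time about $\log n$ until time $n$. The explicit order reuses its subwords, arranged along the edges of expander graphs, and this rules out such long oscillations.

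\section{Preliminaries and first results}

\subsection{Quantitative definitions}

We write $\N^*=\N\setminus\{0\}$, and $g^{(r)}$ is the $r$-th iterate of $g$. A \emph{counterfunction} is a nondecreasing $f:\N\to\N$ with $f(n)\ge n$. Every function $\N\to\N$ is dominated by one. We put
\[
\fsq(n):=f(n^2),\qquad \fex(n):=f(2^n).
\]

\begin{dfn}
An index $N$ is \emph{$(k,f)$-good} for $(x_n)$ if, for all $n,n'\in[N,f(N)]$ and all $a\in\Sigma$,
\[
\|x_n-x_{n'}\|\le\frac1{k+1}\quad\text{and}\quad\|x_n-T_ax_n\|\le\frac1{k+1}.
\]
\end{dfn}

The second requirement excludes orders that simply ignore some of the mappings. ``Almost every order'' refers to independent, uniformly distributed letters. We write $\bar x_n:=\frac1n\sum_{t=1}^nx_t$, and $B$ is the closed unit ball of $H$.

\subsection{Xu's iteration}

Throughout, $J\ge\|A\|/\gamma$ is an integer and
\[
\alpha_n=\frac1{\gamma(n+J)} .
\]
Let $p\in F$, and let $K\in\N^*$ bound $\|x_0-p\|$ and $\|u-Ap\|/\gamma$. Change coordinates by $x\mapsto(x-p)/K$, and replace $A$ by $A/\gamma$ and $u$ by $(u-Ap)/(\gamma K)$. This preserves the form of \eqref{iter} and divides distances by $K$. We may therefore assume from now on that
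\begin{equation}\label{norm}
0\in F,\qquad I\le A\le JI,\qquad u,x_0\in B,\qquad\alpha_n=\frac1{n+J}.
\end{equation}
Rates for the original data follow on replacing $k+1$ by $K(k+1)$.

A sequence $(x_n)$ in $B$ is a \emph{$J$-orbit} along $\omega$ if $\|x_n-T_{\omega_n}x_{n-1}\|\le\sqrt{J/n}$ for all $n\ge1$.

\begin{lemma}\label{basic}
Xu's iteration is a $J$-orbit. If $z\in B$ and $\|z-T_az\|\le\eta$ for all $a$, then for $n\ge1$
\begin{equation}\label{regret}
\|x_n-z\|^2\le\frac{4J}{n+J}+4n\eta+\frac{2n}{n+J}\bigl(\varphi(z)-\varphi(\bar x_n)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $\|I-\alpha_tA\|\le1-\alpha_t$, induction gives $x_t\in B$. Put $y=T_{\omega_t}x_{t-1}$ and $g=Ay-u$, so that $x_t=y-\alpha_tg$. Then $\|x_t-y\|\le2J/(t+J)\le\sqrt{J/t}$.

The inequalities $A\ge I$ and $\alpha_tA\le I$ give, respectively,
\[
\langle g,z-y\rangle\le\varphi(z)-\varphi(y)-\tfrac12\|y-z\|^2,\qquad
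\tfrac12\alpha_t\|g\|^2\le\varphi(y)-\varphi(x_t).
\]
Expanding $\|y-\alpha_tg-z\|^2$, we obtain
\[
\|x_t-z\|^2\le(1-\alpha_t)\|y-z\|^2+2\alpha_t\bigl(\varphi(z)-\varphi(x_t)\bigr).
\]
Moreover $\|y-z\|\le\|x_{t-1}-z\|+\eta$ and both norms are at most $2$, so $\|y-z\|^2\le\|x_{t-1}-z\|^2+4\eta$. Multiply by $t+J$, sum over $1\le t\le n$ and use the convexity of $\varphi$.
\end{proof}

\subsection{Quantitative hypotheses}

Our hypothesis on a mapping says that it can bring two points closer only by bringing one of them closer to $0$. It is a square-root variant of a condition of Br\'ezis and Browder \cite{BB}.

\begin{dfn}
Let $c\in\N^*$. A nonexpansive mapping $T$ with $T0=0$ is \emph{$c$-admissible} if, with $\lambda_T(x):=\|x\|^2-\|Tx\|^2$,
\[
\|x-y\|^2-\|Tx-Ty\|^2\le c\left(\sqrt{\lambda_T(x)}+\sqrt{\lambda_T(y)}\right)\qquad(x,y\in B).
\]
A \emph{$(c,J)$-instance} consists of $H,A,u,x_0$ as in \eqref{norm} and $c$-admissible mappings $(T_a)_{a\in\Sigma}$.
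\end{dfn}

\begin{lemma}\label{adm}
Let $S$ and $T$ be nonexpansive mappings fixing $0$.
\begin{enumerate}[(i)]
\item If $T$ is odd, in particular if it is linear, then it is $2$-admissible.
\item If $T$ is $\theta$-averaged, then it is $\lceil4\sqrt{\theta/(1-\theta)}\rceil$-admissible. In particular, the projection onto a closed convex set containing $0$ is $4$-admissible.
\item If $S$ is $c$-admissible and $T$ is $c'$-admissible, then $ST$ is $(c+c')$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\|Tx+Ty\|\le\|x+y\|$. By the parallelogram law, $\|x-y\|^2-\|Tx-Ty\|^2\le2\lambda_T(x)+2\lambda_T(y)$, and $0\le\lambda_T\le1$ on $B$.

(ii) By definition $T=(1-\theta)I+\theta T'$ with $T'$ nonexpansive and $0<\theta<1$. Expanding $\|T'x\|^2\le\|x\|^2$ gives $\|x-Tx\|^2\le\frac\theta{1-\theta}\lambda_T(x)$. Also, $\|x-y\|^2-\|Tx-Ty\|^2\le4(\|x-Tx\|+\|y-Ty\|)$ on $B$.

(iii) Add the two inequalities and use $\lambda_{ST}(x)=\lambda_T(x)+\lambda_S(Tx)$.
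\end{proof}

Next comes our hypothesis on the order. Let $L=2^j$. A \emph{dyadic interval} is an integer interval $D=(s2^r,(s+1)2^r]\subseteq(0,L]$. If $r\ge1$, its halves are denoted by $D'$ and $D''$. For $w\in\Sigma^L$, the restriction of $w$ to $D$ is $w_D$.

\begin{dfn}
A random word $w\in\Sigma^L$ is \emph{mixing} if each letter $w_t$ is uniform on $\Sigma$ and
\[
|\Cov(g(w_{D'}),h(w_{D''}))|\le\tfrac17\sqrt{\Var g(w_{D'})\,\Var h(w_{D''})}
\]
for all dyadic $D$ of length at least $2$ and all real functions $g,h$.

A nondecreasing $\mu:\N^*\to\N^*$ is a \emph{mixing modulus} for $\omega$ if the following holds for all $j\ge1$ and $n\ge\mu(j)$. There are disjoint intervals of length $2^j$ in $[1,n]$, covering at least $(1-2^{-j})n$ points, such that the subword of $\omega$ on a uniformly chosen one of them is mixing.
\end{dfn}

Given $\mu$, $c$ and $J$, we define for $m\in\N^*$
\begin{equation}\label{chi}
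\chi(m):=\max\left\{\mu(j),\,J(88c\,2^j)^4\right\},\qquad\text{where } j=\lceil4\log_2(17m)\rceil .
\end{equation}
The function $\chi$ is nondecreasing and $\chi(m)\ge4Jm$.

\section{Connection with earlier results}

The rates in \cite{Fir,FLP,Kor} build on Kohlenbach's analysis \cite{Koh11} of the case of a single mapping. They allow arbitrary nonexpansive mappings and general step sizes, but they need $\tau$. The next two remarks show that without \eqref{Bau} one must both leave the periodic orders and restrict the mappings. In both, $A=I$ and $J=1$.

\begin{obs}
Let $\omega$ be periodic, with $n_a$ occurrences of $a$ in each period. Choose $(\theta_a)\ne0$ with $\sum n_a\theta_a=0$, so small that each $\theta_a$ and each sum $\theta_{\omega_s}+\cdots+\theta_{\omega_t}$ lies in $[-\pi/3,\pi/3]$. Let $T_a$ be the rotation of $\R^2$ by $\theta_a$, and let $x_0=u$ be a unit vector. Then $x^*=0$. However, $x_n=\frac1{n+1}\sum_{t=0}^nT_{\omega_n}\cdots T_{\omega_{t+1}}u$ satisfies $\langle x_n,u\rangle\ge1/2$.
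\end{obs}

\begin{obs}\label{folding}
On $\R^l$, with standard basis $(e_a)$, let $T_ax=\|x\|e_a$ and $u=l^{-1/2}\sum_ae_a$. Again $x^*=0$. Taking the inner product of \eqref{iter} with $e_{\omega_n}$ gives $(n+1)\|x_n\|\ge n\|x_{n-1}\|+l^{-1/2}$. So $x_n\not\to x^*$, whatever the order.
\end{obs}

One can always enforce \eqref{Bau} by replacing $T_a$ with $(I+T_a)/2$. That changes the iteration. Our results, including the lower bounds, concern \eqref{iter} with the mappings as given.

The idea that a single order can serve all families comes from the theory of uniform distribution. Veech \cite{Vee} constructed a sequence of indices along which the partial products of generators are uniformly distributed in every compact group. Losert and Rindler \cite{LR} studied sequences for which the mean ergodic theorem holds in every unitary representation. Those results are linear and qualitative.

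The words in our explicit order are produced by the generator of Impagliazzo, Nisan and Wigderson \cite{INW}, that is, by the derandomized squaring of Rozenman and Vadhan \cite{RV}. For its use with products of operators, see \cite{OSP}. The closest precedent for the gap between our two rates is due to Hoza, Pyne and Vadhan \cite{HPV}. They showed that this generator outperforms a random function against permutation branching programs of unbounded width with a single accepting state. In our setting the mappings may be nonlinear, and all the words are applied in succession to one trajectory. The point at which a word starts may therefore depend on that word.

In the lower bounds we combine examples at different time scales by direct sums, as Avigad and Rute \cite{AR} did for ergodic averages. The labelled graph behind Lemma \ref{conveyor} is a folded graph in the sense of Stallings \cite{Sta}.

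\section{Main results}

We keep the normalization \eqref{norm}, which includes the harmonic step sizes. Condition \eqref{Bau} is never assumed.

\begin{teor}\label{main}
Let $\omega$ have a mixing modulus $\mu$. For every $(c,J)$-instance, every $k\in\N$ and every counterfunction $f$, Xu's iteration along $\omega$ has a $(k,f)$-good index $N\le\Omega(k,f)$, where
\[
\Omega(k,f)=h^{(R)}(1),\qquad R=36(k+1)^2,\qquad h(n)=\chi\bigl(16\,lR^3f(n)^2\bigr).
\]
Moreover, $x_n\to x^*$ strongly.
\end{teor}

The next theorem identifies the best rate that any order can have.

\begin{teor}\label{best}
Let $\omega^*$ be the order constructed in Section \ref{orders}.
\begin{enumerate}[(i)]
\item There is $C=C(l,c,J)\in\N$ such that, for all $k$ and all counterfunctions $f$, every $(c,J)$-instance has along $\omega^*$ a $(k,f)$-good index
\[
N\le\fsq^{(C(k+1)^2)}(2).
\]
\item For every order $\omega$, every $k\ge2^{20}$ and every counterfunction $f$, some $(6,1)$-instance has along $\omega$ no $(k,f)$-good index
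\[
N\le\fsq^{(\lfloor k^2/384\rfloor)}(2).
\]
In this instance each $T_a$ is a linear isometry followed by the projection onto a closed convex cone.
\end{enumerate}
\end{teor}

\begin{teor}\label{typical}
Almost every order $\omega$ has the following properties.
\begin{enumerate}[(i)]
\item For all $c,J$ there is $C=C(\omega,c,J)\in\N$ such that, for all $k$ and all counterfunctions $f$, every $(c,J)$-instance has along $\omega$ a $(k,f)$-good index
\[
N\le\fex^{(C(k+1)^2)}(2).
\]
\item For all $k\ge k_0(\omega)$ and all counterfunctions $f$, some $(2,1)$-instance given by orthogonal matrices has along $\omega$ no $(k,f)$-good index
\[
N\le\fex^{(\lfloor k^2/384\rfloor)}(2).
\]
For $f(n)=n$, this instance also satisfies $\|x_{n+1}-x_n\|>1/(k+1)$ for all $n$ up to the same bound.
\end{enumerate}
\end{teor}

By the last assertion, the tower is also unavoidable for metastability in the usual sense. The instances in (ii) depend on $\omega$. They bound the uniform rate of a fixed order, and say nothing about an order sampled after the instance has been chosen.

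The same contrast appears in rates of asymptotic regularity for ergodic averages. Put $M^\omega_nx:=\frac1n\sum_{t=1}^nT_{\omega_t}\cdots T_{\omega_1}x$.

\begin{teor}\label{ergodic}
\begin{enumerate}[(i)]
\item For $c$-admissible mappings, every $J$-orbit along $\omega^*$ satisfies
\[
\max_a\|\bar x_n-T_a\bar x_n\|\le C(l,c,J)\,n^{-1/408}.
\]
This applies to the means of Xu's iteration and to $M_n^{\omega^*}x$ for $x\in B$.
\item For almost every $\omega$ and all $n\ge n_0(\omega)$, there are orthogonal matrices $T_a$ and a unit vector $x$ with
\[
\max_a\|M^\omega_nx-T_aM^\omega_nx\|\ge\frac1{17\sqrt{\log_2n}}.
\]
\end{enumerate}
\end{teor}

The numerical constants, including the exponent $1/408$, have not been optimized. We do not know whether Theorem \ref{best}(ii) remains true with linear mappings alone.

\section{Proofs of the main results}

The argument has four steps.
\begin{enumerate}
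\item[Step 1:] Along an order with a mixing modulus, $x_t$ is almost uncorrelated with $\omega_t$. This makes $(\bar x_n)$ asymptotically regular.
\item[Step 2:] A pigeonhole argument along a regularization path turns this into metastability of $(x_n)$.
\item[Step 3:] We compute mixing moduli for $\omega^*$ and for almost every order.
\item[Step 4:] We construct instances that stay far from being fixed on long intervals, and combine them.
\end{enumerate}

\subsection{Rates of asymptotic regularity}

In this subsection the $T_a$ are $c$-admissible, $\omega$ has mixing modulus $\mu$, and $(x_t)$ is a $J$-orbit. Fix $m\in\N^*$ and $n\ge\chi(m)$. Let $j$ be as in \eqref{chi} and $L=2^j$. Thus
\begin{equation}\label{sizes}
(J/n)^{1/4}\le\frac1{88cL},\qquad 17L^{-1/4}\le\frac1m .
\end{equation}
Let $(\rho,\rho+L]$ be chosen uniformly among the intervals provided by the mixing modulus. Put $Y_t=x_{\rho+t}$ for $0\le t\le L$, and $w_t=\omega_{\rho+t}$ for $1\le t\le L$. For a random vector $Y$ we write $\Var Y=\E\|Y-\E Y\|^2$. Finally, let $\varepsilon_t=\|x_t-T_{\omega_t}x_{t-1}\|$, so that $\sum_{t\le n}\varepsilon_t\le2\sqrt{Jn}$.

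\begin{lemma}\label{decor}
We have $\displaystyle\frac1L\sum_{t=1}^L\sqrt{\Var\E[Y_t\mid w_t]}\le2L^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\lambda_t=\lambda_{T_{\omega_t}}(x_{t-1})$ and $\delta_t=c\sqrt{\lambda_t}+4\varepsilon_t$. By admissibility and nonexpansiveness,
\begin{equation}\label{iso}
\omega_s=\omega_t\quad\Longrightarrow\quad\bigl|\,\|x_s-x_t\|^2-\|x_{s-1}-x_{t-1}\|^2\bigr|\le\delta_s+\delta_t .
\end{equation}
Since $\lambda_t\le\|x_{t-1}\|^2-\|x_t\|^2+2\varepsilon_t$, we have $\sum_{t\le n}\lambda_t\le5\sqrt{Jn}$. The Cauchy--Schwarz inequality gives $\frac1n\sum_{t\le n}\delta_t\le11c(J/n)^{1/4}\le\frac1{8L}$. For a dyadic interval $D$ put $\delta(D)=\sum_{t\in D}\E\,\delta_{\rho+t}$. The chosen intervals are disjoint and cover at least $n/2$ points, so
\begin{equation}\label{total}
\delta\bigl((0,L]\bigr)\le\tfrac14 .
\end{equation}

For a dyadic interval $D=(t_0,t_2]$ define
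\begin{gather*}
d_t=\Var Y_t,\qquad d_t(D)=\E\bigl\|Y_t-\E[Y_t\mid w_D]\bigr\|^2,\\
v_t(D)=d_t-d_t(D)=\Var\E[Y_t\mid w_D]\in[0,1],\qquad V(D)=v_{t_0}(D)+v_{t_2}(D).
\end{gather*}
Let $\rho'$ be a copy of $\rho$ that is conditionally independent of $\rho$ given $w_D$. Then $d_t(D)=\frac12\E\|x_{\rho+t}-x_{\rho'+t}\|^2$, and $\omega_{\rho+t}=\omega_{\rho'+t}$ for $t\in D$. By \eqref{iso},
\begin{equation}\label{cons}
|d_t(D)-d_{t-1}(D)|\le\E\,\delta_{\rho+t}\qquad(t\in D).
\end{equation}

\noindent\textbf{Claim:} If $D$ has length at least $2$, then $V(D)\ge\frac34\bigl(V(D')+V(D'')\bigr)-2\delta(D)$.

\noindent\textbf{Proof of claim:} Let $t_1$ be the midpoint of $D$. Put
\[
v=v_{t_1}(D')+v_{t_1}(D''),\qquad q=d_{t_0}+d_{t_2}-2d_{t_1}.
\]
Use \eqref{cons}, for $D$ and then for its halves, to move from the endpoints to $t_1$. This gives
\begin{equation}\label{two}
V(D)\ge q+2v_{t_1}(D)-\delta(D),\qquad V(D')+V(D'')\le q+2v+\delta(D).
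\end{equation}
Let $Z,Z',Z''$ be the conditional expectations of $Y_{t_1}-\E Y_{t_1}$ given $w_D$, $w_{D'}$, $w_{D''}$. The mixing property, applied to the coordinates in an orthonormal basis, yields $2\E\langle Z',Z''\rangle\le v/7$. Hence $\E\|Z'+Z''\|^2\le\frac87v$ and
\[
v=\E\langle Z,Z'+Z''\rangle\le\sqrt{v_{t_1}(D)}\,\sqrt{\tfrac87v}.
\]
So $v_{t_1}(D)\ge\frac78v$, and \eqref{two} gives $V(D)\ge V(D')+V(D'')-\frac14v-2\delta(D)$. The claim follows because $v\le V(D')+V(D'')$.\hfill$\blacksquare$

\medskip
Let $V_r$ be the sum of $V(D)$ over the dyadic intervals of length $2^r$. By the claim and \eqref{total}, $V_r\ge\frac34V_{r-1}-\frac12$. Therefore $2\ge V_j\ge(3/4)^jV_0-2$, and
\[
\frac1L\sum_{t=1}^L\Var\E[Y_t\mid w_t]\le\frac{V_0}L\le4\left(\frac23\right)^j\le4L^{-1/2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{prop}\label{key}
For all $m\in\N^*$, $n\ge\chi(m)$ and $z\in B$,
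\[
\frac1l\sum_{a\in\Sigma}\|\bar x_n-T_az\|^2\le\|\bar x_n-z\|^2+\frac1m .
\]
In particular, $\|\bar x_n-T_a\bar x_n\|^2\le l/m$ for every $a$.
\end{prop}

\begin{proof}
The functions
\begin{equation}\label{G}
G_a(x):=\|x-T_az\|^2-\|x-z\|^2=2\langle x-z,z-T_az\rangle+\|z-T_az\|^2
\end{equation}
are affine, and $|G_a|\le4$ on $B$. Let $G=\frac1l\sum_aG_a$. We must bound $G(\bar x_n)=\frac1n\sum_{t\le n}G(x_t)$.

We have $\|x_t-T_{\omega_t}z\|^2\le\|x_{t-1}-z\|^2+4\varepsilon_t$. Telescoping and \eqref{sizes} give
\[
\frac1n\sum_{t=1}^nG_{\omega_t}(x_t)\le12\sqrt{J/n}\le L^{-1/4}.
\]
It remains to bound $\frac1n\sum_{t\le n}(G-G_{\omega_t})(x_t)$. The points outside the chosen intervals contribute at most $8/L$. Since $w_t$ is uniform and the $G_a$ are affine,
\[
\E\bigl[(G-G_{w_t})(Y_t)\bigr]=-2\,\E\langle Y_t-\E Y_t,\,z-T_{w_t}z\rangle\le4\sqrt{\Var\E[Y_t\mid w_t]}.
\]
By Lemma \ref{decor}, the remaining points contribute at most $8L^{-1/4}$. Altogether $G(\bar x_n)\le17L^{-1/4}\le1/m$. For the last assertion take $z=\bar x_n$.
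\end{proof}

\subsection{Rates of metastability}

Let $\bar T=\frac1l\sum_aT_a$. For $r>0$, the mapping $z\mapsto(A+rI)^{-1}(u+r\bar Tz)$ is a strict contraction of $B$ into itself. Its fixed point $z_r$ satisfies
\begin{equation}\label{path}
Az_r-u=-r(z_r-\bar Tz_r).
\end{equation}

\begin{lemma}\label{pathlem}
We have $-\frac12\le\varphi(z_r)\le0$, and $\|z_r-T_az_r\|\le\sqrt{l/r}$ for all $a$. Under the hypotheses of Theorem \ref{main}, $\varphi(\bar x_n)\ge\varphi(z_r)-\frac r{2m}$ whenever $n\ge\chi(m)$.
\end{lemma}

\begin{proof}
Write $z=z_r$. From $\|T_az\|\le\|z\|$ we get $\|z-T_az\|^2\le2\langle z-T_az,z\rangle$. By \eqref{path},
\[
\sum_a\|z-T_az\|^2\le\frac{2l}r\langle u-Az,z\rangle\le\frac{2l}r\bigl(\|z\|-\|z\|^2\bigr)\le\frac lr .
\]
In particular $\varphi(z)\le\langle Az-u,z\rangle\le0$. Also $\varphi(z)\ge\frac12\|z\|^2-\|z\|\ge-\frac12$. Proposition \ref{key} and \eqref{G} give $\langle\bar x_n-z,z-\bar Tz\rangle\le\frac1{2m}$. By convexity and \eqref{path},
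\[
\varphi(\bar x_n)\ge\varphi(z)+\langle Az-u,\bar x_n-z\rangle\ge\varphi(z)-\frac r{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $0\le i\le R$ put $r_i=16\,lR^2f(h^{(i)}(1))^2$. The numbers $\varphi(z_{r_i})$ lie in $[-\frac12,0]$, so some $i<R$ satisfies
\[
\varphi(z_{r_{i+1}})-\varphi(z_{r_i})\le\frac1{2R}.
\]
Let $z=z_{r_{i+1}}$ and $N=h^{(i+1)}(1)=\chi(Rr_i)$. Then $4JR\le N\le h^{(R)}(1)$. By Lemma \ref{pathlem}, $\|z-T_az\|\le\eta:=1/(4Rf(N))$ for all $a$, and $\varphi(z)-\varphi(\bar x_n)\le1/R$ for all $n\ge N$. For $n\in[N,f(N)]$, inequality \eqref{regret} now gives
\[
\|x_n-z\|^2\le\frac1R+\frac1R+\frac2R=\frac1{9(k+1)^2}.
\]
Since $\|x_n-T_ax_n\|\le2\|x_n-z\|+\eta$, the index $N$ is $(k,f)$-good.

As $k$ and $f$ are arbitrary, $(x_n)$ is a Cauchy sequence. Its limit $x_\infty$ is also the limit of $(\bar x_n)$, so $x_\infty\in F$ by Proposition \ref{key}. The set $F$ is convex and contains $0$, so $\langle Ax^*-u,x^*\rangle\le0$ and hence $x^*\in B$. Letting $n\to\infty$ in \eqref{regret}, with $z=x^*$ and $\eta=0$, gives $\|x_\infty-x^*\|^2\le2(\varphi(x^*)-\varphi(x_\infty))\le0$.
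\end{proof}

\subsection{Two examples of orders}\label{orders}

\subsubsection{An explicit order}

We use the Margulis--Gabber--Galil graphs \cite[Construction 8.1 and Theorem 8.2]{HLW}. For every $q\in\N^*$ there is an explicit $8$-regular multigraph on $\Z_q^2$ whose adjacency operator has norm at most $5\sqrt2$ on functions of mean zero. The endpoints of a uniformly random walk of length $16$ in this graph are uniformly distributed. Real functions of the two endpoints have correlation at most $(5\sqrt2/8)^{16}<1/7$ in absolute value.

We define sets $S_j$ of cardinality $(2^{24j}l)^2$ and maps $W_j:S_j\to\Sigma^{2^j}$. Let $S_0=\Sigma^2$, and let $W_0$ be the first coordinate. Given $S_j$, enumerate it lexicographically to identify it with the vertex set of the graph with $q=2^{24j}l$. Let $S_{j+1}=S_j\times\{1,\ldots,8\}^{16}$ be the set of walks of length $16$. To a walk from $s$ to $s'$, the map $W_{j+1}$ assigns the concatenation $W_j(s)W_j(s')$.

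Let $\Gamma_j$ be the concatenation of all the words $W_j(s)$, $s\in S_j$. Its length is $2^{49j}l^2$. We define
\[
\omega^*:=\Gamma_1^{\,2}\,\Gamma_2^{\,4}\,\Gamma_3^{\,8}\cdots .
\]
The $i$-th \emph{stage} of $\omega^*$ consists of $2^i$ copies of $\Gamma_i$ and has length $2^{50i}l^2$.

\begin{lemma}\label{mustar}
The function $\mu(j)=2^{51j+2550}\,l^2$ is a mixing modulus for $\omega^*$.
\end{lemma}

\begin{proof}
Let $s$ be uniform in $S_i$. By downward induction on $r$, the restriction of $W_i(s)$ to a dyadic interval of length $2^r$ is $W_r(s')$ with $s'$ uniform in $S_r$. For $r\ge1$ its two halves are functions of the two endpoints of the walk $s'$. Hence $W_i(s)$ is mixing. It also follows that, if $\Gamma_i$ is cut into consecutive pieces of length $2^j$ with $j\le i$, then a uniformly chosen piece is distributed as $W_j(s')$ with $s'$ uniform in $S_j$.

Let $n\ge\mu(j)$. Cut in this way every complete copy of a word $\Gamma_i$, $i\ge j$, that lies in $[1,n]$. A uniformly chosen piece is mixing, so it remains to count the uncovered points. The stages before the $j$-th have total length at most $2^{50j}l^2\le2^{-j-1}n$. The position $n$ lies in some stage $i\ge j+51$, and $n\ge2^{50(i-1)}l^2$. So the last, incomplete copy has length at most $2^{49i}l^2\le2^{50-i}n\le2^{-j-1}n$.
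\end{proof}

\begin{proof}[Proof of Theorems \ref{best}(i) and \ref{ergodic}(i)]
In \eqref{chi} we have $2^j\le2(17m)^4$, so Lemma \ref{mustar} gives $\chi(m)\le C_1m^{204}$ with $C_1=C_1(l,c,J)$. Theorem \ref{ergodic}(i) now follows from Proposition \ref{key}.

Next, $h(n)\le C_2R^{612}f(n)^{408}$ for an integer $C_2=C_2(l,c,J)$. For $n\ge n_0:=C_2R$ this is at most $f(n)^{1024}\le\fsq^{(11)}(n)$. Since $n_0\le\fsq^{(n_0)}(2)$, we get
\[
h^{(R)}(1)\le h^{(R)}(n_0)\le\fsq^{(11R+n_0)}(2).
\]
Apply Theorem \ref{main}.
\end{proof}

\subsubsection{Random orders}

\begin{lemma}\label{murandom}
Almost every order has a mixing modulus of the form $\mu(j)=\max\{n_\omega,\,l^{16\cdot2^j}\}$.
\end{lemma}

\begin{proof}
Let $L=2^j$ and $n\ge l^{16L}$, so that $L\le l^L\le n^{1/16}$. Consider the first $q=\lfloor n/L\rfloor$ consecutive blocks of length $L$. By Hoeffding's inequality, a given word fills fewer than $(1-\frac1{2L})ql^{-L}$ of them with probability at most
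\[
\exp\left(-\frac q{2L^2l^{2L}}\right)\le\exp\left(-\tfrac14n^{11/16}\right).
\]
For each $n$ there are at most $n$ choices of $j$ and of the word. By the Borel--Cantelli lemma, almost surely none of these events occurs once $n$ is at least some $n_\omega$.

For such $n$, keep the same number of blocks for each word, as many as possible. A uniformly chosen block is then uniform on $\Sigma^L$, hence mixing. The retained blocks cover at least $(1-\frac1{2L})(n-L)\ge(1-\frac1L)n$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}(i)]
By Lemma \ref{murandom}, $\chi(m)\le2^{C_1m^4}$, and so $\log_2h(n)\le C_2R^{12}f(n)^8$, with integers $C_1,C_2$ depending on $\omega,c,J$. For $n\ge n_0:=200C_2R$ we obtain $\log_2h(n)\le f(n)^{21}\le2^{f(n)}$, hence $h(n)\le\fex^{(3)}(n)$. As before, $h^{(R)}(1)\le\fex^{(3R+n_0)}(2)$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Lower bounds}

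From now on $A=I$ and $J=1$. We call an instance \emph{conic} if $T_a=P_{\mathcal K}U_a$, where the $U_a$ are linear isometries and $P_{\mathcal K}$ is the projection onto a closed convex cone $\mathcal K$. We allow $\mathcal K=H$. By Lemma \ref{adm}, a conic instance is a $(6,1)$-instance. Its mappings are positively homogeneous, so $X_n:=(n+1)x_n$ satisfies
\begin{equation}\label{X}
X_n=T_{\omega_n}X_{n-1}+u .
\end{equation}

\subsubsection{An obstruction for every order}

\begin{lemma}\label{cone}
For each integer $m\ge64$ there is a conic instance such that, along every order,
\[
\max_a\|x_n-T_ax_n\|\ge\tfrac18\qquad\text{for } 8m\le n\le m^2/8 .
\]
\end{lemma}

\begin{proof}
Let $H=\R\oplus H_0$, where $H_0$ has an orthonormal basis $(e_w)$ indexed by the nonempty words over $\Sigma$. Put $x_0=u=(1,0)$, $\mathcal K=\{(s,v):\|v\|\le s\}$ and
\[
U_a\Bigl(s,\sum_wv_we_w\Bigr)=\Bigl(s\sqrt{1-1/m},\ \frac s{\sqrt m}\,e_a+\sum_wv_we_{wa}\Bigr).
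\]
For $x=(s,v)$ with $s\ge0$, write $\sigma(x)=s+\|v\|$ and $\Delta(x)=s-\|v\|$. Then $\sigma^2+\Delta^2=2\|x\|^2$. If $\|v\|>s$, then $P_{\mathcal K}x=\frac12\sigma(x)(1,v/\|v\|)$. Thus $P_{\mathcal K}$ preserves $\sigma$, replaces $\Delta$ by $\max\{\Delta,0\}$ and multiplies $v$ by a scalar.

Let $x=(s,v)\in\mathcal K$, and use primes for the values at $U_ax$. Since $\|v'\|\ge\|v\|$,
\[
\Delta'\le\Delta\sqrt{1-1/m}\le\left(1-\frac1{2m}\right)\Delta .
\]
If $\Delta'\ge0$, then $\sigma'\ge\sigma$, because $U_a$ is an isometry. If $\Delta'<0$, then $|\Delta'|\sigma'=\|v'\|^2-s'^2\le2s^2/m$ and $\sigma'\ge\|x\|\ge s$. Hence $|\Delta'|\le2\sigma/m$ and $\sigma'^2\ge(1-4/m^2)\sigma^2$. In both cases $\sigma'\ge(1-4/m^2)\sigma$.

By \eqref{X}, every $X_n$ lies in $\mathcal K$, and
\[
\Delta(X_n)\le\left(1-\frac1{2m}\right)\Delta(X_{n-1})+1,\qquad
\sigma(X_n)\ge\left(1-\frac4{m^2}\right)\sigma(X_{n-1})+1 .
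\]
Both quantities equal $1$ at $n=0$. Therefore $\Delta(X_n)\le2m$ and $\sigma(X_n)\ge(n+1)(1-4n/m^2)$. For $8m\le n\le m^2/8$, the $H_0$-component of $x_n$ has norm
\[
\frac{\sigma(X_n)-\Delta(X_n)}{2(n+1)}\ge\frac14-\frac m{n+1}\ge\frac18 .
\]
This component is supported on words ending in $\omega_n$, whereas the $H_0$-component of $T_ax_n$ is supported on words ending in $a$. Take $a\ne\omega_n$.
\end{proof}

\subsubsection{An obstruction for orders without long repetitions}

\begin{lemma}\label{conveyor}
Let $m,N\in\N^*$, and suppose that the words $\omega_{t+1}\cdots\omega_{t+m}$, $1\le t\le N+3m$, are pairwise distinct. Then there are orthogonal matrices $T_a$ and a unit vector $x_0=u$ such that
\[
\|x_n-T_{\omega_{n+1}}x_n\|\ge\tfrac14\quad\text{and}\quad\|x_n-x_{n+1}\|\ge\tfrac14\qquad\text{for } 40m\le n<N .
\]
\end{lemma}

\begin{proof}
Let $M=4m$. For $1\le t\le N$ and $0\le i<M$ define the label
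\[
v(t,i)=\begin{cases}(i,\ \omega_{t+1}\cdots\omega_{t+i})&\text{if } i<2m,\\ (i,\ \omega_{t+i+1}\cdots\omega_{t+M-1})&\text{if } i\ge2m.\end{cases}
\]
Let $\Lambda$ be the set of labels. The labels $v_-:=v(t,0)$ and $v_+:=v(t,M-1)$ do not depend on $t$. For $m\le i<3m$, the word in $v(t,i)$ has length at least $m$, so $v(t,i)$ determines $t$.

If $i<M-1$ and $\omega_{t+i+1}=\omega_{t'+i+1}$, then
\[
v(t,i)=v(t',i)\iff v(t,i+1)=v(t',i+1).
\]
Indeed, for $i=2m-1$ both sides say that $t=t'$. For all other $i$, one passes from $i$ to $i+1$ by appending or deleting the common letter. So, for each $a$, the rule
\[
v(t,i)\mapsto v(t,i+1)\qquad\text{whenever }\omega_{t+i+1}=a
\]
is an injection from a subset of $\Lambda\setminus\{v_+\}$ into $\Lambda\setminus\{v_-\}$. Extend it to a bijection between these two sets.

Let $H$ have orthonormal basis $\{u\}\cup\Lambda$. Let $T_a$ act by this bijection on $\Lambda\setminus\{v_+\}$, and put
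\[
T_au=u\cos\theta+v_-\sin\theta,\qquad T_av_+=u\sin\theta-v_-\cos\theta,
\]
where $\cos\theta=\frac{M-1}{M+1}$ and $\sin\theta=\frac{2\sqrt M}{M+1}$. Each $T_a$ is orthogonal.

Along $\omega$, these matrices simulate a single orthogonal matrix. On a space with orthonormal basis $u,b_0,\ldots,b_{M-1}$, define $Ub_i=b_{i+1}$ for $i<M-1$ and
\[
Uu=u\cos\theta+b_0\sin\theta,\qquad Ub_{M-1}=u\sin\theta-b_0\cos\theta .
\]
For $0\le n\le N$, let $E_n$ be spanned by $u$ and the $b_i$ with $i<\min\{n,M\}$. Let $\Pi_n:E_n\to H$ be the linear isometry with $\Pi_nu=u$ and $\Pi_nb_i=v(n-i,i)$. Checking on basis vectors, $UE_{n-1}\subseteq E_n$ and $T_{\omega_n}\Pi_{n-1}=\Pi_nU$ on $E_{n-1}$. Hence, for $n\le N$,
\begin{equation}\label{simul}
T_{\omega_n}\cdots T_{\omega_1}u=\Pi_nU^nu,\qquad x_n=\Pi_n\Bigl(\frac1{n+1}\sum_{t=0}^nU^tu\Bigr).
\end{equation}

Put
\[
\xi=u+\frac1{\sqrt M}\sum_{i<M}b_i,\qquad\zeta=\frac1{\sqrt M}\sum_{i<M}\Bigl(\frac{M-3}2-i\Bigr)b_i .
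\]
Comparing coefficients shows that $U\xi=\xi$ and $2u=\xi+\zeta-U\zeta$. Also $\|\zeta\|\le M$. By telescoping,
\begin{equation}\label{mean}
\Bigl\|\frac1r\sum_{t=s}^{s+r-1}U^tu-\frac\xi2\Bigr\|\le\frac Mr\qquad(s\ge0,\ r\ge1).
\end{equation}
The projection of $\xi/2$ onto the span of $\{b_i:m\le i<3m\}$ has norm $1/\sqrt8$. Let $40m\le n<N$. By \eqref{simul} and \eqref{mean}, the projection of $x_n$ onto the span of $\{v(n-i,i):m\le i<3m\}$ has norm at least $1/\sqrt8-1/10>1/4$. These labels determine their first argument, so they are orthogonal to the range of $\Pi_{n+1}$. That range contains both $T_{\omega_{n+1}}x_n$ and $x_{n+1}$.
\end{proof}

\begin{lemma}\label{distinct}
For almost every $\omega$ and all sufficiently large $m$, the hypothesis of Lemma \ref{conveyor} holds with $N=\lfloor2^{m/4}\rfloor$.
\end{lemma}

\begin{proof}
Two subwords of length $m$ at different positions agree with probability $l^{-m}$. This is true even if they overlap, as one sees by revealing the letters from left to right. So the hypothesis fails with probability at most $(2^{m/4}+3m)^22^{-m}$. This is summable in $m$, and the Borel--Cantelli lemma applies.
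\end{proof}

\begin{proof}[Proof of Theorem \ref{ergodic}(ii)]
For large $n$ let $m=\lceil4\log_2n\rceil$, and use the matrices of Lemma \ref{conveyor} with $N=\lfloor2^{m/4}\rfloor\ge n$. Almost surely, for large $n$ every letter occurs among $\omega_2,\ldots,\omega_N$. Then $(1,a)\in\Lambda$ and $T_av_-=(1,a)$ for all $a$.

Put $y=M_n^\omega u$ and $y'=\frac1n\sum_{t=1}^nU^tu$. By \eqref{simul},
\[
\langle T_ay,(1,a)\rangle=\langle y,v_-\rangle=\langle y',b_0\rangle,\qquad\sum_a\langle y,(1,a)\rangle=\langle y',b_1\rangle .
\]
By \eqref{mean}, both right-hand sides are within $M/n$ of $1/(2\sqrt M)$. Therefore
\[
\max_a\|T_ay-y\|\ge\frac1l\sum_a\langle T_ay-y,(1,a)\rangle\ge\frac1{4\sqrt M}-\frac{2M}n .
\]
Since $M=4\lceil4\log_2n\rceil$, this exceeds $1/(17\sqrt{\log_2n})$ for large $n$.
\end{proof}

\subsubsection{Combining the time scales}

\begin{lemma}\label{glue}
Fix an order $\omega$, a counterfunction $f$ and $k\ge12$. Let $Q=\lfloor k^2/128\rfloor$, and let $n_0=k,n_1,\ldots,n_Q$ satisfy $n_{i+1}\ge f(n_i)$. Suppose that for each $i<Q$ some conic instance satisfies $\max_a\|x_n-T_ax_n\|\ge1/8$ for all $n\in[f(n_i),n_{i+1}]$. Then some conic instance has no $(k,f)$-good index $N\le n_Q$.
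\end{lemma}

\begin{proof}
Take the direct sum of the $Q$ instances, with all their vectors $u$ and $x_0$ multiplied by $1/\sqrt{2Q}$. Add one more summand $\R$, with $T_a=-I$, $u=0$ and $x_0=1/\sqrt2$. The result is a conic instance, and by homogeneity the iterates in each of the first $Q$ summands are multiplied by $1/\sqrt{2Q}$.

In the extra summand $x_n=(-1)^n/(\sqrt2(n+1))$, so no $N\le k$ is good. If $n_i<N\le n_{i+1}$, then $n=\max\{N,f(n_i)\}$ belongs both to $[N,f(N)]$ and to $[f(n_i),n_{i+1}]$. At this index
\[
\max_a\|x_n-T_ax_n\|\ge\frac1{8\sqrt{2Q}}\ge\frac1k,
\]
so $N$ is not good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{best}(ii)]
Start from $n_0=k\ge2^{20}$. Given $n_i$, apply Lemma \ref{cone} with $m=\lfloor f(n_i)/8\rfloor$ and put $n_{i+1}=\lfloor m^2/8\rfloor$. Then $n_{i+1}\ge f(n_i)^2/2^{10}\ge f(n_i)^{3/2}$. It follows that $n_{i+2}\ge n_i^2$ and $n_{i+3}\ge\fsq(n_i)$. Thus $n_Q\ge\fsq^{(\lfloor k^2/384\rfloor)}(2)$, and Lemma \ref{glue} applies.
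\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}(ii)]
Let $\omega$ be as in Lemma \ref{distinct}, and let $n_0=k$ be large in terms of $\omega$. Given $n_i$, apply Lemma \ref{conveyor} with $m=\lfloor f(n_i)/40\rfloor$ and $N=\lfloor2^{m/4}\rfloor$, and put $n_{i+1}=N-1$. Since $f(n_i)\ge k$ is large,
\[
n_{i+1}\ge2^{f(n_i)/200}\ge200f(n_i).
\]
It follows that $n_{i+2}\ge2^{n_i}$ and $n_{i+3}\ge\fex(n_i)$. Thus $n_Q\ge\fex^{(\lfloor k^2/384\rfloor)}(2)$. The instance built in Lemma \ref{glue} now consists of orthogonal matrices, and it has no good index up to $n_Q$.

Finally, let $f(n)=n$. The intervals $[n_i,n_{i+1}]$ cover $[k,n_Q]$, and there Lemma \ref{conveyor} gives $\|x_{n+1}-x_n\|\ge1/(4\sqrt{2Q})>1/(k+1)$. For $n\le k$, the extra summand gives $\|x_{n+1}-x_n\|\ge3/(2\sqrt2(n+1))>1/(k+1)$.
\end{proof}

\end{document}
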